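# SOLUTION SETS AND ERROR BOUNDS FOR LOW-RANK TENSOR HUBER REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nuclear norm regularized matrix regression can have a curved solution set, and its error bound can fail without strict complementarity. We show that neither difficulty occurs for tensors of order at least three. Every proper face of the unit ball of the overlapped tensor nuclear norm is a simplex. For all data and all tuning parameters, the low-rank tensor Huber estimators form a polytope, and the objective grows quadratically away from it. This yields the Luo–Tseng error bound, upper Lipschitz dependence on the data, and linear convergence of the proximal gradient method. In addition, we determine exactly which sums of nuclear norms of unfoldings behave in this way: the row modes of each unfolding must be joined to its column modes by a path of inclusions. For every other sum, including the square and tensor train norms, the order of growth can be exponential in the mode dimensions.

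**Key words:** *tensor Huber regression, tensor nuclear norm, facial structure, quadratic growth, error bound*

**Mathematics Subject Classification:** *15A69, 52A20, 62J07, 90C25, 90C31*

## 1 Introduction

A common way to fit a low-rank coefficient tensor is to penalize the average of the nuclear norms of its unfoldings, known as the (overlapped) tensor nuclear norm [13, 17]. Wei, Luo and Chen [19] have combined this penalty with the Huber loss. For the resulting nuclear norm regularized tensor Huber regression (NNTH), they have studied the risk of the estimator and designed an alternating direction method of multipliers (ADMM), which stops when the optimality residuals are small. However, the Huber loss is not strictly convex, and there are usually far fewer samples than unknowns. This paper asks what the set of NNTH estimators can look like, and how far an almost optimal tensor can be from it.

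Such questions belong to the theory of error bounds. For vector regression, error bounds without assumptions on the design are known for polyhedral penalties [14, 21], the group lasso [18] and certain $\ell_{1,p}$ norms [22]. Tseng [18] asked about the matrix nuclear norm. Zhou and So [21] have proved the error bound in that case under strict complementarity, and have shown that it can fail otherwise. Drusvyatskiy and Lewis [7] and Cui et al. [6] have given sufficient conditions for wider classes of problems, and Fadili et al. [8] have characterized the data for which a nuclear norm problem has a strong minimizer. For a different tensor norm, based on the t-SVD, Garber and Kaplan [10] have obtained fast convergence, again under strict complementarity.

To our knowledge, all results that apply to NNTH impose a regularity condition on the data or on the unknown solution. Since the penalty is a sum of matrix nuclear norms, one would expect such a condition to be necessary. We show that it is not, and make three contributions.

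(1) For tensors of order at least three, all faces of the unit ball of the tensor nuclear norm are determined. The proper ones are simplices spanned by mutually orthogonal blocks.

(2) For all data, the NNTH estimators form a polytope, and quadratic growth and the Luo–Tseng error bound hold. Consequences for risk, sensitivity and algorithms are derived.

(3) The families of unfoldings with these properties are classified by a combinatorial condition. When it fails, there is no Hölder error bound with an exponent independent of the dimensions.

The closest structural result is due to Chrétien and Wei [4], who derive a common block structure from equality in von Neumann's inequality in every mode. Their hypothesis supplies common singular vectors, whereas two matrices in one face of the nuclear norm ball need not have any. Our mechanism also resembles the quantum no-broadcasting theorem [1], although that theorem is not used. The passage from the geometry of the penalty to an error bound follows [7, 21]. The counterexamples use quantum secret sharing [5, 11] and the repeated squaring familiar from Sturm's examples [16].

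Section 2 sets up the model. Section 3 proves the error bounds and the classification. Algorithms are treated in Section 4 and examples in Section 5, and Section 6 concludes. Table 1 collects the notation.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $[n]$, $S^c$ | The set $\{1,\dots,n\}$, and the complement of $S$ in $[M]$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_*$, $\lVert\cdot\rVert_F$ | The spectral, nuclear and Frobenius norms |
| $\mathrm{dist}$ | The distance in the Frobenius norm |
| $B_{(S)}$ | The unfolding of the tensor $\mathcal B$ with row modes $S$ |
| $\otimes$, $\mathbb I$ | The Kronecker product, and an identity matrix |
| $\mathrm{Prox}_f(\mathcal B)$ | The minimizer of $f(\cdot)+\frac12\lVert\cdot-\mathcal B\rVert_F^2$ |
| $c$, $C$ | Positive constants that may depend on the problem and change between lines |

## 2 Methodology

### 2.1 Tensor Basics

Let $\mathcal B\in\mathbb R^{I_1\times\cdots\times I_M}$ with $M\ge2$. For a nonempty proper subset $S$ of $[M]$, the matrix $B_{(S)}$ has rows indexed by the modes in $S$ and columns indexed by the others. Thus $B_{(S^c)}=B_{(S)}^T$. Fix a nonempty family $\mathscr F$ of such subsets that is closed under complements, and weights $w_S=w_{S^c}>0$. We consider the norm

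$$\Omega(\mathcal B):=\sum_{S\in\mathscr F}w_S\|B_{(S)}\|_*.\tag{2.1}$$

The tensor nuclear norm $\|\mathcal B\|_*=\frac1M\sum_{d=1}^M\|B_{(d)}\|_*$ is of this form, with $\mathscr F$ consisting of the singletons and their complements.

We call $\mathcal A$ and $\mathcal B$ *$\mathscr F$-orthogonal* if $A_{(S)}^TB_{(S)}=0$ for all $S\in\mathscr F$. Their unfoldings then have orthogonal column spaces and orthogonal row spaces, so

$$\langle\mathcal A,\mathcal B\rangle=0,\qquad\Omega(\mathcal A+\mathcal B)=\Omega(\mathcal A)+\Omega(\mathcal B).\tag{2.2}$$

For the tensor nuclear norm, this means that $\mathcal A$ and $\mathcal B$ occupy different diagonal blocks after an orthogonal change of basis in each mode. The number of nonzero, pairwise $\mathscr F$-orthogonal tensors is at most

$$\bar s:=\min_{S\in\mathscr F}\prod_{d\in S}I_d.$$

A nonzero tensor is *indecomposable* if it is not the sum of two nonzero $\mathscr F$-orthogonal tensors.

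The Kronecker product $\mathcal A\otimes\mathcal B$ of two tensors of order $M$ is the tensor of order $M$ with entry $a_{i_1\dots i_M}b_{j_1\dots j_M}$ at position $((i_1,j_1),\dots,(i_M,j_M))$. Its unfolding along $S$ is $A_{(S)}\otimes B_{(S)}$, up to row and column permutations that do not depend on the entries.

### 2.2 Regularized Tensor Huber Regression

Given observations $\{(\mathcal X_i,y_i):i\in[N]\}$ and parameters $\alpha,\lambda>0$, consider

$$\min_{\mathcal B}\ \Phi(\mathcal B):=H(\mathcal B)+\lambda\Omega(\mathcal B),\qquad H(\mathcal B):=\frac1N\sum_{i=1}^Nh_\alpha(y_i-\langle\mathcal B,\mathcal X_i\rangle).\tag{2.3}$$

Here $h_\alpha(z)=z^2/2$ for $|z|\le\alpha$, and $h_\alpha(z)=\alpha|z|-\alpha^2/2$ otherwise. The choice $\Omega=\|\cdot\|_*$ gives NNTH. The solution set $\mathbb S$ is nonempty, compact and convex. We write $\Phi^*$ for the optimal value, $L>0$ for a Lipschitz constant of $\nabla H$, and

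$$\rho(\mathcal B):=\mathrm{dist}(\mathcal B,\mathbb S),\qquad R(\mathcal B):=\|\mathcal B-\mathrm{Prox}_{\lambda\Omega}(\mathcal B-\nabla H(\mathcal B))\|_F.$$

The *Luo–Tseng error bound* states that $\rho\le CR$ wherever $R$ is small enough. *Strict complementarity* means that some $\hat{\mathcal B}\in\mathbb S$ has $-\nabla H(\hat{\mathcal B})$ in the relative interior of $\lambda\partial\Omega(\hat{\mathcal B})$. It is never assumed below.

We use Hoffman's bound [12] in the following form. If $E_j$ are finitely many polyhedra, $L_j$ are linear maps, and $E=\{x:L_jx\in E_j\text{ for all }j\}$ is nonempty, then $\mathrm{dist}(x,E)\le C\sum_j\mathrm{dist}(L_jx,E_j)$ for all $x$. We also need one fact about matrices.

**Lemma 2.1.** *Let $B=U\Sigma V^T$ be a compact singular value decomposition, let $\|Y\|\le1$, and put $\gamma:=\|B\|_*-\langle Y,B\rangle\ge0$. Then*

$$\|B-YB^TY\|_F^2\le8\gamma\|B\|_F.$$

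*If $\gamma=0$, then $YV=U$ and $Y^TU=V$.*

*Proof.* We have $\gamma=\sum_j\sigma_j(1-u_j^TYv_j)$. Both $\|u_j-Yv_j\|_2^2$ and $\|v_j-Y^Tu_j\|_2^2$ are at most $2(1-u_j^TYv_j)$. This proves the last claim. It also shows that each of the two terms in

$$B-YB^TY=(U-YV)\Sigma V^T+YV\Sigma(V-Y^TU)^T$$

has squared Frobenius norm at most $2\gamma\|B\|$. □

## 3 Error Bounds

The *inclusion graph* has vertex set $\mathscr F$, and two sets are adjacent when one contains the other. The behavior of problem (2.3) is decided by the following condition.

**Condition 3.1.** Every $S\in\mathscr F$ lies in the same connected component of the inclusion graph as $S^c$.

For the tensor nuclear norm with $M\ge3$, the graph is connected. Indeed, any two singletons lie in the complement of a third, and every set contains a singleton. For $M=2$, the graph consists of two isolated vertices and the condition fails.

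### 3.1 Faces of the Unit Ball

Fix $\mathcal W\in\partial\Omega(0)$, that is, $\langle\mathcal W,\cdot\rangle\le\Omega$. Define

$$g(\mathcal B):=\Omega(\mathcal B)-\langle\mathcal W,\mathcal B\rangle\ge0,\qquad\mathbb F:=\{\mathcal B:g(\mathcal B)=0\}.\tag{3.1}$$

The set $\mathbb F$ is a closed convex cone containing no line. By (2.2), $g$ is additive on $\mathscr F$-orthogonal tensors.

The subdifferential sum rule gives $\mathcal W=\sum_Sw_S\mathcal Y^S$, where $Y_S:=Y^S_{(S)}$ satisfies $\|Y_S\|\le1$. Replacing $\mathcal Y^S$ and $\mathcal Y^{S^c}$ by their mean, we may assume $Y_{S^c}=Y_S^T$. Then

$$g(\mathcal B)=\sum_{S\in\mathscr F}w_S\big(\|B_{(S)}\|_*-\langle Y_S,B_{(S)}\rangle\big),\tag{3.2}$$

and every term is nonnegative. By Lemma 2.1, $\mathbb F$ is contained in the linear space

$$\mathbb K:=\{\mathcal B:B_{(S)}=Y_SB_{(S)}^TY_S\text{ for all }S\in\mathscr F\}.$$

The key step is that every element of $\mathbb K$ is block diagonal with respect to every element of $\mathbb F$.

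**Lemma 3.2.** *Suppose that the inclusion graph is connected. Let $\mathcal A\in\mathbb F$ and $\mathcal B\in\mathbb K$. Then $\mathcal B=\mathcal B'+\mathcal B''$, where*

*(a) $\mathcal B''$ is $\mathscr F$-orthogonal to both $\mathcal A$ and $\mathcal B'$;*

*(b) $\mathcal A\pm t\mathcal B'\in\mathbb F$ for some $t>0$.*

*Proof.* Let $P_S$ be the orthogonal projector onto the column space of $A_{(S)}$. Let $\Pi_S$ be the orthogonal projector on tensors that multiplies the unfolding along $S$ by $P_S$ on the left.

Write $A_{(S)}=U\Sigma V^T$ in compact form, so that $P_S=UU^T$ and $P_{S^c}=VV^T$. Lemma 2.1 gives $Y_SV=U$ and $Y_S^TU=V$, hence $P_SY_S=Y_SP_{S^c}$. Since $\mathcal B\in\mathbb K$,

$$\|P_SB_{(S)}\|_F=\|Y_SP_{S^c}B_{(S)}^TY_S\|_F\le\|P_{S^c}B_{(S^c)}\|_F.$$

Exchanging $S$ and $S^c$, we obtain

$$\|\Pi_S\mathcal B\|_F=\|\Pi_{S^c}\mathcal B\|_F\qquad\text{for all }S\in\mathscr F.\tag{3.3}$$

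Next let $S\subseteq T$ be members of $\mathscr F$. The range of $\Pi_T$ consists of the tensors whose unfolding along $T$ has the form $A_{(T)}Z$. On such unfoldings $\Pi_S$ acts by left multiplication, and it fixes $\mathcal A$. Hence the range of $\Pi_T$ is contained in that of $\Pi_S$. Applying this also to $T^c\subseteq S^c$ and using (3.3) gives

$$\|\Pi_S\mathcal B\|_F\ge\|\Pi_T\mathcal B\|_F=\|\Pi_{T^c}\mathcal B\|_F\ge\|\Pi_{S^c}\mathcal B\|_F=\|\Pi_S\mathcal B\|_F.$$

Equality holds throughout. As the ranges are nested, $\Pi_S\mathcal B=\Pi_T\mathcal B$.

By connectedness, $\mathcal B':=\Pi_S\mathcal B$ does not depend on $S$. Every $\Pi_S$ fixes $\mathcal A$ and $\mathcal B'$ and annihilates $\mathcal B'':=\mathcal B-\mathcal B'$. This proves (a).

For (b), the identity $\mathcal B'=\Pi_S\Pi_{S^c}\mathcal B$ reads $B'_{(S)}=U\Gamma V^T$, where

$$\Gamma:=U^TB_{(S)}V=U^TY_SB_{(S)}^TY_SV=V^TB_{(S)}^TU=\Gamma^T.$$

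For small $t$, the matrices $\Sigma\pm t\Gamma$ are therefore symmetric and positive definite. Both the nuclear norm of $U(\Sigma\pm t\Gamma)V^T$ and its inner product with $Y_S$ then equal $\mathrm{tr}(\Sigma\pm t\Gamma)$. So all terms of (3.2) vanish at $\mathcal A\pm t\mathcal B'$. □

**Theorem 3.3.** *Under Condition 3.1, the cone $\mathbb F$ is polyhedral, has dimension at most $\bar s$, and satisfies*

$$\mathrm{dist}(\mathcal B,\mathbb F)^2\le C\|\mathcal B\|_F\,g(\mathcal B)\qquad\text{for all }\mathcal B.\tag{3.4}$$

*If the inclusion graph is connected, then $\mathbb F$ is generated by pairwise $\mathscr F$-orthogonal indecomposable tensors $\mathcal C_1,\dots,\mathcal C_s$, with $0\le s\le\bar s$.*

*Proof.* Assume first that the graph is connected. Let $\mathcal A$ and $\mathcal B$ generate extreme rays of $\mathbb F$, and split $\mathcal B$ by Lemma 3.2. Since $g(\mathcal B')+g(\mathcal B'')=g(\mathcal B)=0$, both parts lie in $\mathbb F$. They are multiples of $\mathcal B$ by extremality, and they are orthogonal, so one of them is zero.

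If $\mathcal B''=0$, then $\mathcal A\pm t\mathcal B\in\mathbb F$, and the two rays coincide. If $\mathcal B'=0$, then $\mathcal B$ is $\mathscr F$-orthogonal to $\mathcal A$. Thus distinct extreme rays are $\mathscr F$-orthogonal, and there are at most $\bar s$ of them. Their generators $\mathcal C_1,\dots,\mathcal C_s$ generate $\mathbb F$. They are indecomposable, again by extremality and the additivity of $g$.

We next show that

$$\mathrm{dist}(\mathcal B,\mathbb F)\le Cg(\mathcal B)\qquad\text{for all }\mathcal B\in\mathbb K.\tag{3.5}$$

Split $\mathcal B$ with respect to $\mathcal A:=\sum_j\mathcal C_j$. By Lemma 3.2(b), $\mathcal B'=\sum_jb_j\mathcal C_j$ with real $b_j$. Hence

$$g(\mathcal B')=\sum_j(|b_j|-b_j)\Omega(\mathcal C_j)\ge c\,\mathrm{dist}(\mathcal B',\mathbb F).$$

Every nonzero element of $\mathbb F$ has positive inner product with $\mathcal A$. So $g$ is positive on the unit sphere of the subspace $\{\mathcal Z:\langle\mathcal Z,\mathcal A\rangle=0\}$, and compactness gives $g(\mathcal B'')\ge c\|\mathcal B''\|_F$. Adding the two estimates proves (3.5).

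Now let $\mathcal B$ be arbitrary, and let $\tilde{\mathcal B}$ be its projection onto $\mathbb K$. Since $\mathbb K$ is the kernel of a linear map, Lemma 2.1 and (3.2) yield

$$\|\mathcal B-\tilde{\mathcal B}\|_F^2\le C\sum_S\|B_{(S)}-Y_SB_{(S)}^TY_S\|_F^2\le C\|\mathcal B\|_F\,g(\mathcal B).$$

By (3.5) and the Lipschitz continuity of $g$,

$$\mathrm{dist}(\mathcal B,\mathbb F)\le\|\mathcal B-\tilde{\mathcal B}\|_F+Cg(\tilde{\mathcal B})\le C\|\mathcal B-\tilde{\mathcal B}\|_F+Cg(\mathcal B).$$

Together with $g(\mathcal B)\le C\|\mathcal B\|_F$, this proves (3.4).

In general, Condition 3.1 says that each component of the graph is closed under complements. Group the terms of (3.2) by components, so that $g=\sum_mg_m$. The connected case applies to each $g_m$ and its zero set $\mathbb F_m$. Hence $\mathbb F=\bigcap_m\mathbb F_m$ is polyhedral of dimension at most $\bar s$, and (3.4) follows from Hoffman's bound. □

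**Corollary 3.4.** *Suppose that the inclusion graph is connected, as it is for the tensor nuclear norm with $M\ge3$. The nonempty proper faces of $\{\Omega\le1\}$ are exactly the simplices whose vertices are pairwise $\mathscr F$-orthogonal indecomposable tensors with $\Omega=1$. All of them are exposed.*

*Proof.* Every nonempty proper face lies in an exposed face $\mathbb F\cap\{\Omega=1\}$. By Theorem 3.3 the latter is a simplex of the stated kind, and so are its faces.

Conversely, let $\mathcal A_1,\dots,\mathcal A_m$ be such vertices, with sum $\mathcal A$. Define $\mathcal W$ by taking $Y_S=UV^T$, where $A_{(S)}=U\Sigma V^T$ is in compact form. Then $\mathcal A\in\mathbb F$, so each $\mathcal A_j\in\mathbb F$ by additivity. Being indecomposable, $\mathcal A_j$ is a multiple of one generator of $\mathbb F$. Any further generator $\mathcal C$ would be $\mathscr F$-orthogonal to $\mathcal A$, which gives the contradiction $\Omega(\mathcal C)=\langle\mathcal W,\mathcal C\rangle=0$. □

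### 3.2 Solution Sets, Sensitivity and Risk

The next theorem is stated for a wider class of losses, which is needed for the risk bound. It covers problem (2.3), as well as least squares and quantile regression.

**Theorem 3.5.** *Assume Condition 3.1. Let $\Phi(\mathcal B)=\sum_{i=1}^N\ell_i(\langle\mathcal B,\mathcal X_i\rangle)+\lambda\Omega(\mathcal B)$, where each $\ell_i:\mathbb R\to\mathbb R$ is convex and piecewise linear-quadratic with finitely many pieces. Suppose that the set $\mathbb S$ of minimizers is nonempty and bounded, as it always is for (2.3). Then $\mathbb S$ is a polytope of dimension at most $\bar s$, and there is $\kappa>0$ such that*

$$\Phi(\mathcal B)-\Phi^*\ge\kappa\min\{\rho(\mathcal B),\rho(\mathcal B)^2\}\qquad\text{for all }\mathcal B.\tag{3.6}$$

*Proof.* Fix $\hat{\mathcal B}\in\mathbb S$ and put $\hat z_i=\langle\hat{\mathcal B},\mathcal X_i\rangle$. By optimality there are $v_i\in\partial\ell_i(\hat z_i)$ with $\mathcal W:=-\lambda^{-1}\sum_iv_i\mathcal X_i\in\partial\Omega(\hat{\mathcal B})$. Then $\mathcal W\in\partial\Omega(0)$ and $g(\hat{\mathcal B})=0$. With $\psi_i(z):=\ell_i(z)-\ell_i(\hat z_i)-v_i(z-\hat z_i)\ge0$, we have

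$$\Phi(\mathcal B)-\Phi^*=\sum_i\psi_i(\langle\mathcal B,\mathcal X_i\rangle)+\lambda g(\mathcal B).\tag{3.7}$$

The zero set $E_i$ of $\psi_i$ is a closed interval. Therefore

$$\mathbb S=\{\mathcal B\in\mathbb F:\langle\mathcal B,\mathcal X_i\rangle\in E_i\text{ for all }i\},$$

which is a polytope of dimension at most $\bar s$ by Theorem 3.3.

At a small distance $u$ outside an endpoint of $E_i$, the function $\psi_i$ equals $pu+qu^2$ with $p,q\ge0$ not both zero. Hence $\psi_i\ge c\,\mathrm{dist}(\cdot,E_i)^2$ on bounded sets. On the compact set $\{\rho\le1\}$, Hoffman's bound, (3.4) and (3.7) give

$$\rho(\mathcal B)^2\le C\,\mathrm{dist}(\mathcal B,\mathbb F)^2+C\sum_i\mathrm{dist}(\langle\mathcal B,\mathcal X_i\rangle,E_i)^2\le C(\Phi(\mathcal B)-\Phi^*).$$

If $\rho(\mathcal B)>1$, apply this at the point with $\rho=1$ on the segment from $\mathcal B$ to its projection onto $\mathbb S$, and use the convexity of $\Phi$. □

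**Corollary 3.6.** *Under Condition 3.1, every instance of (2.3) has the following properties.*

*(a) The Luo–Tseng error bound holds.*

*(b) If the $\mathcal X_i$, the $y_i$, $\alpha$ and $\lambda$ are changed by at most $\delta$, and $\delta$ is small enough, then every solution of the new problem is within distance $C\delta$ of $\mathbb S$.*

*Proof.* If $\mathcal V\in\partial\Phi(\mathcal B)$, then $\Phi(\mathcal B)-\Phi^*\le\|\mathcal V\|_F\,\rho(\mathcal B)$. So (3.6) gives

$$\rho(\mathcal B)\le\|\mathcal V\|_F/\kappa\qquad\text{whenever }\|\mathcal V\|_F<\kappa.\tag{3.8}$$

For (a), put $\mathcal B^+=\mathrm{Prox}_{\lambda\Omega}(\mathcal B-\nabla H(\mathcal B))$. The tensor $\mathcal B-\mathcal B^++\nabla H(\mathcal B^+)-\nabla H(\mathcal B)$ lies in $\partial\Phi(\mathcal B^+)$ and has norm at most $(1+L)R(\mathcal B)$. Now use (3.8) and $\rho(\mathcal B)\le R(\mathcal B)+\rho(\mathcal B^+)$.

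For (b), mark the new problem by tildes. Its solutions $\tilde{\mathcal B}$ are uniformly bounded, because $\tilde\lambda\Omega(\tilde{\mathcal B})\le\tilde H(0)$. By optimality,

$$\nabla H(\tilde{\mathcal B})-(\lambda/\tilde\lambda)\nabla\tilde H(\tilde{\mathcal B})\in\partial\Phi(\tilde{\mathcal B}).$$

This tensor is $O(\delta)$, since $h'_\alpha(z)$ is Lipschitz in $(\alpha,z)$. Apply (3.8). □

Theorem 3.5 also gives a deterministic risk bound in which identifiability replaces restricted strong convexity. That quadratic growth leads to square-root recovery rates is known from [9]. The point here is that growth need not be assumed.

**Corollary 3.7.** *Assume Condition 3.1. Let $y_i=\langle\mathcal B^*,\mathcal X_i\rangle+o_i+\epsilon_i$, with outliers $o_i$ and noise $\epsilon_i$. Suppose that, for some $\mu>0$, the tensor $\mathcal B^*$ is the only minimizer of*

$$\Phi_0(\mathcal B):=\frac1N\sum_i|\langle\mathcal B^*-\mathcal B,\mathcal X_i\rangle+o_i|+\mu\Omega(\mathcal B).$$

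*Then every solution of (2.3) with $\lambda=\mu\alpha$ satisfies*

$$\|\hat{\mathcal B}-\mathcal B^*\|_F\le C(\sqrt\delta+\delta),\qquad\delta:=\alpha+\frac1N\sum_i|\epsilon_i|.$$

*The constant is independent of $\alpha$ and of the noise, and it depends on the outliers only through their signs.*

*Proof.* From $|z|-\alpha/2\le h_\alpha(z)/\alpha\le|z|$ and $\Phi(\hat{\mathcal B})\le\Phi(\mathcal B^*)$, we get $\Phi_0(\hat{\mathcal B})\le\Phi_0(\mathcal B^*)+2\delta$. Form $\Phi_1$ from $\Phi_0$ by replacing $|z+o_i|$ with $\mathrm{sign}(o_i)(z+o_i)$ whenever $o_i\ne0$. Then $\Phi_1\le\Phi_0$, with equality near $\mathcal B^*$. So $\mathcal B^*$ is the only minimizer of the convex function $\Phi_1$, and $\Phi_1(\hat{\mathcal B})-\Phi_1(\mathcal B^*)\le2\delta$. Apply Theorem 3.5 to $\Phi_1$, which up to an additive constant depends on the outliers only through their signs. □

### 3.3 Necessity of the Condition

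When Condition 3.1 fails, we embed a curved face of the matrix nuclear norm ball so that some unfoldings reproduce it and the others are linear on it. The tool is quantum secret sharing. The next lemma is a real form of the constructions in [5, 11], and we include a proof for completeness.

**Lemma 3.8.** *Let $\mathscr G$ be a nonempty family of nonempty proper subsets of $[M]$, any two of which intersect. There are tensors $\mathcal E^0,\mathcal E^1,\mathcal E^2$ of order $M$ and equal size, and matrices $G_S$ of trace one, such that*

$$(E^a_{(S)})^TE^b_{(S)}=\delta_{ab}G_S\qquad\text{for all }S\in\mathscr G\text{ and }a,b\in\{0,1,2\}.\tag{3.9}$$

*Proof.* We use induction on $|\mathscr G|$. If $|\mathscr G|\le2$, the members share a mode $d$. Let $\mathcal E^a$ be the $a$-th coordinate vector of $\mathbb R^3$ placed in mode $d$, with all other modes of dimension one.

Otherwise choose distinct $S_0,S_1,S_2\in\mathscr G$, and let $\mathcal E_j^a$ be tensors for $\mathscr G\setminus\{S_j\}$. With superscripts read modulo 3, define

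$$\mathcal E^a:=\frac1{\sqrt3}\sum_{u=0}^2\mathcal E_0^{u}\otimes\mathcal E_1^{u+a}\otimes\mathcal E_2^{u+2a}.$$

For any $S\in\mathscr G$, at least two of the factors, say those numbered $j$ and $j'$, satisfy (3.9). Expand $(E^a_{(S)})^TE^b_{(S)}$ as a sum over pairs $(u,u')$. A term vanishes unless $u+ja=u'+jb$ and $u+j'a=u'+j'b$ modulo 3. These equations force $a=b$ and $u=u'$.

In the remaining terms the factors $j$ and $j'$ are fixed matrices, and the superscript of the third factor runs through all residues. So the sum does not depend on $a$, and its trace is one. □

**Lemma 3.9.** *If Condition 3.1 fails, there are tensors $\mathcal D_0,\mathcal D_1,\mathcal D_2$, depending only on $\mathscr F$, and numbers $\beta>0$ and $\beta_0,\beta_1,\beta_2\ge0$, such that for all $a\in\mathbb R^3$,*

$$\Omega\Big(\sum_{\nu=0}^2a_\nu\mathcal D_\nu\Big)=\varphi(a):=\beta\max\Big\{|a_0|,\sqrt{a_1^2+a_2^2}\Big\}+\sum_{\nu=0}^2\beta_\nu|a_\nu|.\tag{3.10}$$

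*Proof.* Complementation is an automorphism of the inclusion graph. By assumption it exchanges two different components $\mathscr P$ and $\mathscr P'$. The remaining sets come in complementary pairs, so they can be listed as $T_2,\dots,T_k$ with $k\ge1$ odd.

If $S\in\mathscr P$ and $T\in\mathscr F$ are disjoint, then $T\subseteq S^c$, so $T\in\mathscr P'$. Hence $\mathscr P$ and each $\mathscr P\cup\{T_m\}$ are pairwise intersecting. The same holds with $\mathscr P'$ in place of $\mathscr P$. For each $m\in[k]$, apply Lemma 3.8 to $\mathscr P\cup\{T_m\}$ and to $\mathscr P'\cup\{T_m\}$, omitting $T_m$ when $m=1$. Call the resulting tensors $\mathcal E^a$ and $\tilde{\mathcal E}^b$. For a $2\times2$ matrix $Z$, put

$$\Psi_m(Z):=\sum_{a,b\in\{0,1\}}Z_{ab}\,\mathcal E^a\otimes\tilde{\mathcal E}^b.$$

Define $\mathcal D_\nu:=\Psi_1(Z_\nu)\otimes\cdots\otimes\Psi_k(Z_\nu)$, where

$$Z_0=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad Z_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Z_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

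We compute the nuclear norm of each unfolding of $\mathcal D:=\sum_\nu a_\nu\mathcal D_\nu$.

First let $T=T_m$. By (3.9),

$$\Psi_m(Z)_{(T)}^T\Psi_m(Z')_{(T)}=\langle Z,Z'\rangle\,G_T\otimes\tilde G_T.$$

The $Z_\nu$ are mutually orthogonal, so the matrices $D_{\nu(T)}$ have orthogonal column spaces. Since $T^c$ is also on the list, they have orthogonal row spaces as well. Thus $\|D_{(T)}\|_*=\sum_\nu|a_\nu|\,\|D_{\nu(T)}\|_*$.

Next let $S\in\mathscr P$, and fix $m$. Write $G_S=K^TK$ with $K$ of full row rank. By (3.9), $E^a_{(S)}=U_aK$ with $U_a^TU_b=\delta_{ab}\mathbb I$. Since $S^c\in\mathscr P'$, we have likewise $\tilde E^b_{(S)}=\tilde K^TV_b^T$ with $V_a^TV_b=\delta_{ab}\mathbb I$. Therefore

$$\Psi_m(Z)_{(S)}=[\,U_0\otimes\mathbb I,\ U_1\otimes\mathbb I\,]\,(Z\otimes K\otimes\tilde K^T)\,[\,\mathbb I\otimes V_0,\ \mathbb I\otimes V_1\,]^T.$$

Both bracketed matrices have orthonormal columns and do not depend on $Z$. Taking the Kronecker product over $m$, we obtain

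$$\|D_{(S)}\|_*=c_S\Big\|\sum_\nu a_\nu Z_\nu^{\otimes k}\Big\|_*$$

with $c_S>0$ independent of $a$.

Because $k$ is odd, $Z_1^{\otimes k}$ and $Z_2^{\otimes k}$ anticommute. So $a_1Z_1^{\otimes k}+a_2Z_2^{\otimes k}$ is symmetric and traceless, with square $(a_1^2+a_2^2)\mathbb I$. The eigenvalues of $\sum_\nu a_\nu Z_\nu^{\otimes k}$ are thus $a_0\pm\sqrt{a_1^2+a_2^2}$, each with multiplicity $2^{k-1}$. Its nuclear norm is $2^k\max\{|a_0|,\sqrt{a_1^2+a_2^2}\}$. The sets in $\mathscr P'$ give the transposed matrices, and summing over $\mathscr F$ proves (3.10). □

**Theorem 3.10.** *Suppose that Condition 3.1 fails. There is an integer $J$, depending only on $\mathscr F$, such that the following holds for all $n\ge1$, all $I_1,\dots,I_M\ge(n+1)J$ and all $\alpha,\lambda>0$.*

*(a) For some data, $\mathbb S$ is not a polytope.*

*(b) For some data, $\mathbb S$ is a single point, and there are tensors $\mathcal B_t$ such that, as $t\downarrow0$,*

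$$ct\le\rho(\mathcal B_t)\le Ct,\qquad\Phi(\mathcal B_t)-\Phi^*=O(t^{2^{n+1}}),\qquad R(\mathcal B_t)=O(t^{2^n}).$$

*Moreover, $\mathcal B_t$ becomes an exact solution after a change of size $O(t^{2^n})$ in the responses.*

*Proof.* Let $J$ be the largest mode dimension of the $\mathcal D_\nu$. For $a^1,\dots,a^{n+1}\in\mathbb R^3$, let $\Lambda(a^1,\dots,a^{n+1})$ be the block diagonal tensor with blocks $\sum_\nu a^j_\nu\mathcal D_\nu$, padded with zeros. Its norm is $\sum_j\varphi(a^j)$, so the linear map $\Lambda$ is injective.

The linear form $l(a):=\beta a_0+\sum_\nu\beta_\nu a_\nu$ satisfies $l\le\varphi$. By the Hahn–Banach theorem, some $\mathcal W\in\partial\Omega(0)$ satisfies $\langle\mathcal W,\Lambda(a^1,\dots,a^{n+1})\rangle=\sum_jl(a^j)$. Let $g$ be as in (3.1).

The vector

$$a(u,v):=(5+5v,\ 3-3v+8u,\ 4-4v-6u)$$

has positive entries for small $(u,v)$ and satisfies $a_0^2-a_1^2-a_2^2=100(v-u^2)$. For $x\in\mathbb R^{n+1}$, set

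$$\mathcal B(x):=\Lambda\big(a(x_1,x_2),\dots,a(x_n,x_{n+1}),(b(x),0,0)\big).$$

Here $b$ is the affine function with $b(0)=1$ that makes $\langle\mathcal W,\mathcal B(x)\rangle$ constant. It exists because $l(1,0,0)>0$. The map $x\mapsto\mathcal B(x)$ is affine and injective, and for small $x$,

$$g(\mathcal B(x))=0\iff x_{j+1}\ge x_j^2\ \text{ for all }j\in[n].\tag{3.11}$$

Given a subspace $\mathbb V\subseteq\mathbb R^{n+1}$, let $\mathcal X_1,\dots,\mathcal X_N$ be a basis of the orthogonal complement of $\{\mathcal B(x)-\mathcal B(0):x\in\mathbb V\}$. This complement contains $\mathcal W$, so $\lambda\mathcal W=\frac1N\sum_iz_i\mathcal X_i$ for some $z_i$. Scale the basis so that all $|z_i|<\alpha$, and put $y_i:=\langle\mathcal B(0),\mathcal X_i\rangle+z_i$. Near $\mathcal B(0)$ all losses are quadratic, and

$$\Phi(\mathcal B)-\Phi(\mathcal B(0))=\frac1{2N}\sum_i\langle\mathcal B-\mathcal B(0),\mathcal X_i\rangle^2+\lambda g(\mathcal B).\tag{3.12}$$

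Hence $\mathcal B(0)\in\mathbb S$. The solutions near it are exactly the $\mathcal B(x)$ with $x\in\mathbb V$ satisfying the inequalities in (3.11).

For (a), carry out the construction with $n=1$ and $\mathbb V=\mathbb R^2$. Locally, $\mathbb S$ is an affine copy of $\{x_2\ge x_1^2\}$.

For (b), take $\mathbb V=\{x:x_{n+1}=0\}$. The inequalities force $x=0$, so $\mathbb S=\{\mathcal B(0)\}$ by convexity. Put $\mathcal B_t:=\mathcal B(t,t^2,t^4,\dots,t^{2^n})$. Then $\rho(\mathcal B_t)$ is of order $t$, $g(\mathcal B_t)=0$, and $\langle\mathcal B_t-\mathcal B(0),\mathcal X_i\rangle=O(t^{2^n})$. So (3.12) gives the bound on $\Phi$.

Since $\mathcal W\in\partial\Omega(\mathcal B_t)$, we have $\mathcal B_t=\mathrm{Prox}_{\lambda\Omega}(\mathcal B_t+\lambda\mathcal W)$. As $\nabla H(\mathcal B_t)=-\lambda\mathcal W+O(t^{2^n})$ and the proximal map is nonexpansive, the bound on $R$ follows. Finally, for the responses $\langle\mathcal B_t,\mathcal X_i\rangle+z_i$, the gradient of the loss at $\mathcal B_t$ is exactly $-\lambda\mathcal W$, so $\mathcal B_t$ is optimal. □

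Theorem 3.5, Corollary 3.6 and Theorem 3.10 together give the main result.

**Theorem 3.11.** *For any norm (2.1), the following statements about problem (2.3) are equivalent. Statements (ii)–(vi) are asserted for all mode dimensions, data and tuning parameters.*

*(i) Condition 3.1 holds.*

*(ii) The solution set is a polytope.*

*(iii) The growth inequality (3.6) holds for some $\kappa>0$.*

*(iv) The Luo–Tseng error bound holds.*

*(v) After a small change of size $\delta$ in the responses, every solution is within $O(\delta)$ of $\mathbb S$.*

*(vi) $\Phi-\Phi^*\ge c\rho^p$ near $\mathbb S$, where $p<\infty$ depends only on $\mathscr F$ and the weights.*

*In particular, NNTH has these properties if and only if $M\ge3$.*

**Remark 3.12.** For NNTH with $M\ge3$, the proof gives $\mathbb S\subseteq\{\sum_jb_j\mathcal C_j:b_j\ge0\}$. All estimators for one data set are therefore built from the same mutually orthogonal blocks, at most $\min_dI_d$ in number, and differ only in the scale of each block.

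**Remark 3.13.** The exponents in Theorem 3.5 and its corollaries are universal, but the constants depend on the data. They come from Hoffman's bound and compactness, and we do not estimate them.

## 4 Consequences for Algorithms

In this section $\Omega$ is the tensor nuclear norm and $M\ge3$.

**Stopping Criterion.** Put $f_d(\mathcal Z):=\frac\lambda M\|Z_{(d)}\|_*$. The ADMM of [19] generates tuples $(\mathcal B,\{\mathcal Z_d\},t,\{\mathcal Q_d\},r)$ and monitors the residuals

$$\mathcal Z_d-\mathcal B,\qquad\mathcal Z_d-\mathrm{Prox}_{f_d}(\mathcal Z_d-\mathcal Q_d),\qquad\sum_ir_i\mathcal X_i-\sum_d\mathcal Q_d,$$

$$t_i-y_i+\langle\mathcal B,\mathcal X_i\rangle,\qquad\tfrac1Nh_\alpha'(t_i)+r_i.$$

Let $\eta$ be the largest of their norms. On bounded sets, $\eta$ is comparable to the relative infeasibility used in [19].

**Proposition 4.1.** *For all data, $\rho(\mathcal B)\le C\sqrt\eta$ on every bounded set of tuples, and in particular along every convergent ADMM sequence.*

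*Proof.* Put $\tilde{\mathcal Z}_d=\mathrm{Prox}_{f_d}(\mathcal Z_d-\mathcal Q_d)$ and $\mathcal G_d=\mathcal Z_d-\mathcal Q_d-\tilde{\mathcal Z}_d\in\partial f_d(\tilde{\mathcal Z}_d)$. The residuals give $\tilde{\mathcal Z}_d=\mathcal B+O(\eta)$ and

$$\nabla H(\mathcal B)=\sum_ir_i\mathcal X_i+O(\eta)=-\sum_d\mathcal G_d+O(\eta).$$

For $\hat{\mathcal B}\in\mathbb S$, convexity yields

$$\Phi^*\ge H(\mathcal B)+\langle\nabla H(\mathcal B),\hat{\mathcal B}-\mathcal B\rangle+\sum_d\big(f_d(\tilde{\mathcal Z}_d)+\langle\mathcal G_d,\hat{\mathcal B}-\tilde{\mathcal Z}_d\rangle\big)\ge\Phi(\mathcal B)-C\eta.$$

Since $\rho(\mathcal B)$ is bounded, the claim follows from (3.6). □

**Linear Convergence.** Consider the proximal gradient method

$$\mathcal B^{k+1}=\mathrm{Prox}_{(\lambda/L)\Omega}\big(\mathcal B^k-L^{-1}\nabla H(\mathcal B^k)\big).\tag{4.1}$$

**Proposition 4.2.** *For all data and every $\mathcal B^0$, the iterates (4.1) converge to some $\hat{\mathcal B}\in\mathbb S$. With $\kappa':=\kappa/\max\{1,\rho(\mathcal B^0)\}$,*

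$$\|\mathcal B^k-\hat{\mathcal B}\|_F\le2\rho(\mathcal B^0)\,(1+2\kappa'/L)^{-k/2}.$$

*Proof.* By [2, Lemma 2.3], every $\mathcal A\in\mathbb S$ satisfies

$$\Phi(\mathcal B^{k+1})-\Phi^*\le\frac L2\big(\|\mathcal B^k-\mathcal A\|_F^2-\|\mathcal B^{k+1}-\mathcal A\|_F^2\big).$$

So the distance to each solution is nonincreasing. Taking $\mathcal A$ nearest to $\mathcal B^k$ and using (3.6) gives $(1+2\kappa'/L)\rho(\mathcal B^{k+1})^2\le\rho(\mathcal B^k)^2$. The same choice gives $\|\mathcal B^j-\mathcal B^k\|_F\le2\rho(\mathcal B^k)$ for all $j\ge k$. Hence the sequence is Cauchy and the bound follows. □

**Computational Complexity.** Accuracy $\varepsilon$ is thus reached after $O(\log(1/\varepsilon))$ gradient and proximal evaluations. Each gradient costs $O(N\prod_dI_d)$ operations. The proximal step requires an inner solver, which does not access the data. We do not claim a linear rate for the ADMM, since our bounds do not control its multipliers.

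## 5 Examples

### 5.1 A Problem without Strict Complementarity

Let $I_1=\cdots=I_M=2$ and $\Omega=\|\cdot\|_*$. For $i=1,2$, let $\mathcal X_i$ have a single entry 1 at position $(i,\dots,i)$. Take $y=(2,1)$, $\lambda=1/2$ and $\alpha=2$. Every unfolding of $\mathcal W=\mathcal X_1+\mathcal X_2$ has spectral norm one, and (3.12) holds with $\mathcal X_1$ in place of $\mathcal B(0)$.

The solution $\mathcal X_1$ is unique. For $M=2$ this is because $\mathbb F$ is the positive semidefinite cone. For $M\ge3$ it is because Theorem 3.3 places $\mathbb F$ in the span of $\mathcal X_1$ and $\mathcal X_2$. Strict complementarity fails for every $M$, since $\mathcal X_1+\theta\mathcal X_2\in\partial\Omega(\mathcal X_1)$ exactly when $|\theta|\le1$.

Let $\mathcal B_t$ be the $M$-fold outer product of $(1,t)^T$. For small $t$,

$$\Phi(\mathcal B_t)-\Phi^*=\frac14t^{2M}+\frac12\big((1+t^2)^{M/2}-1-t^M\big).$$

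For $M=2$ this equals $t^4/4$, which is the type of failure found in [21]. For $M\ge3$ it is asymptotic to $Mt^2/4$, and Theorem 3.5 guarantees at least quadratic growth along every other curve.

### 5.2 Common Families of Unfoldings

Table 2 applies Theorem 3.11 to several penalties. Complements are understood to be included in each family.

Table 2: Penalties for which the error bound holds for all data.

| Penalty | Row modes | Condition 3.1 |
|---|---|---|
| Tensor nuclear norm [13] | All singletons | Holds iff $M\ge3$ |
| Hierarchical Tucker type, $M\ge3$ | Any family containing all singletons | Holds |
| All unfoldings of one shape | All sets of size $q\le M/2$ | Holds iff $q<M/2$ |
| Tensor ring norm [20] | Cyclic intervals of length $q\le M/2$ | Holds iff $q<M/2$ |
| Square norm [15] | One set | Fails |
| Tensor train norm [3] | $[1],[2],\dots,[M-1]$ | Fails |

The first two rows follow from the discussion after Condition 3.1. In the third and fourth rows with $q<M/2$, two small sets that differ by one exchange lie in a common large set, and every large set contains a small one. So the graph is connected. For $q=M/2$, and for the square norm, the graph has no edges. For the tensor train norm, no proper initial interval is comparable with a proper final interval.

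## 6 Conclusions

For tensors of order at least three, the overlap between the unfoldings removes the curved faces of the matrix nuclear norm ball. As a result, the NNTH estimators form a polytope and satisfy an error bound for all data, as in the lasso and the group lasso. Among all sums of nuclear norms of unfoldings, Condition 3.1 characterizes this behavior. Two questions remain open: how large the growth constant is under random designs, and what the exact worst-case rate of the ADMM for NNTH is.
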